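# Optimal Weights and Exact Phase Transitions for Analysis Sparse Recovery, Without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted $\ell_1$-analysis minimization when the accuracy of each block in a partition of the analysis coefficients is known. The rows of each block are Gaussian with an arbitrary, possibly singular, covariance. For a fixed sign pattern we find the optimal weights and the optimal number of measurements, with an error term that does not depend on the covariances. The weights are those of weighted $\ell_1$ minimization, divided by the row lengths in a suitable Forster position. As a consequence, every invertible operator attains the Donoho–Tanner threshold once its rows are randomly mixed in groups of size much larger than $\log n$, and groups of order $\log n$ are necessary. For arbitrary redundancy and independent cosupport rows, we determine the optimum within a factor $1+4/\pi$, and exactly when the blocks share one covariance.

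**Index Terms:** $\ell_1$ analysis, prior information, phase transition, frame scaling.

## I. Introduction

Let $x\in\mathbb R^n$ be observed through $y=Ax+\epsilon\in\mathbb R^m$, where $\|\epsilon\|\le\eta$. Suppose that $\Omega x$ is supported on $\mathcal S$ for an analysis operator $\Omega\in\mathbb R^{p\times n}$. The rows of $\Omega$ are partitioned into blocks $\mathcal P_1,\dots,\mathcal P_L$, which form submatrices $\Omega_i$. The prior information consists of the accuracies $\alpha_i=|\mathcal P_i\cap\mathcal S|/|\mathcal P_i|$. It is used through the program

$$\mathsf P^w_\eta:\quad \min_{x'}\ \sum_{i=1}^L w_i\|\Omega_i x'\|_1\quad\text{s.t.}\quad \|y-Ax'\|\le\eta. \tag{1}$$

Which weights need the fewest measurements, and how many do they need?

For $\Omega=I$ the answer is known [2], [3]. For general $\Omega$, Daei, Haddadi and Amini [1] bound the number of Gaussian measurements by $\kappa^2(\Omega)$ times its value for weighted $\ell_1$ minimization. Minimizing this bound gives weights that ignore $\Omega$. They leave open whether the weights are optimal, and whether the bound is tight for redundant and coherent operators. Other upper bounds are given in [4], [5], and the weights of [6] also minimize an upper bound.

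Exact thresholds have been obtained for correlated Gaussian designs of bounded condition number [7], and for matrices whose row-space projection is delocalized [8]. Ill-conditioning can defeat every preconditioned Lasso [9]. For arbitrary designs and random supports, [10] obtains approximate recovery from a number of samples quartic in the sparsity.

We answer both questions of [1] in the following model.

**Model.** The rows of $\Omega$ are independent, and those of block $i$ have law $N(0,\Sigma_i)$, where $\Sigma_i\succeq0$ is arbitrary.

The covariances need not commute or have comparable scales, and there may be almost $n/\log n$ of them. In particular, one can start from any deterministic operator $M$, split its rows into small groups $M_i$, and put $\Omega_i=G_iM_i$ with square Gaussian $G_i$. We call this *local mixing*. It preserves the row space of every group, and hence all exact or near dependencies between these spaces.

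When the cosupport rows are independent, the bound $\kappa^2\delta_0$ of [1] is replaced, for a fixed sign pattern, by the exact value
$$\delta_0-(p-n),$$
where $\delta_0$ is the optimal threshold of weighted $\ell_1$ minimization. The shift $p-n$ appears in [4, Prop. 1.3] as an upper bound under perfect conditioning. We make no claim about a fixed frame, such as a wavelet frame, without mixing. Proposition 2 shows that some mixing is needed in the worst case.

The proofs combine Gordon's inequality [11], used as in [12] and for sums of matrices as in [13], with the scaling of Forster and Barthe [14], [15]. The converse is in the spirit of the kinematic formulas of [16], [17].

Section II collects the geometric tools, Section III states the results, and Section IV gives examples. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $g$ is a standard normal scalar or vector, and $C$ is an absolute constant. The cosupport is $\Lambda=\mathcal S^c$. Block $i$ has $p_i$ rows, of which $s_i\ge1$ lie in $\mathcal S$ and $\ell_i\ge1$ lie in $\Lambda$. We put $s=\sum s_i$, $\ell=\sum\ell_i$, $k=n-\ell$ and $\bar\nu=\sqrt{2/\pi}$. Unless stated otherwise, $A$ has i.i.d. standard normal entries and is independent of $\Omega$. *Recovery* means that $x$ is the unique solution of $\mathsf P_0^w$.

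## II. Convex Geometry

### A. Descent directions and statistical dimension

For a sign pattern $\sigma$ with support $\mathcal S$, let
$$K_i(\sigma)=\{u\in\mathbb R^{\mathcal P_i}:u_j=\sigma_j\text{ on }\mathcal S,\ |u_j|\le1\text{ on }\Lambda\},\qquad \varphi_i^\sigma(\xi)=\max_{u\in K_i(\sigma)}\langle u,\xi\rangle.$$
If $\operatorname{sign}(\Omega x)=\sigma$, then $\varphi_i^\sigma(\Omega_iv)$ is the derivative of $\|\Omega_i\cdot\|_1$ at $x$ in the direction $v$. Thus $x$ is recovered exactly when
$$\sum_iw_i\varphi_i^\sigma(\Omega_iv)>0\quad\text{for all }v\in\ker A\setminus\{0\}. \tag{2}$$

The statistical dimension of a closed convex cone is $\delta(\mathcal C)=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)$. The Gaussian width of a set is $\mathsf w(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$. The unit vectors of $\mathcal C$ have width at most $\sqrt{\delta(\mathcal C)}$.

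**Lemma 1.** *Let $W>0$, $c_1,\dots,c_\ell\ge0$ and $K=\{(W,u):|u_j|\le c_j\}\subset\mathbb R^{1+\ell}$. Put*
$$\Psi=\min_{t\ge0}\Big\{t^2W^2+\sum_j\mathbb E(|g|-tc_j)_+^2\Big\}.$$
*Then $\ell-\Psi\le\delta(\operatorname{cone}K)\le\ell-\Psi+3$.*

Proof. See Appendix A.

### B. Gaussian comparison

We use Gordon's inequality [11] in two forms.

**(G1)** Let $X_{a,u}$ and $Y_{a,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EX_{a,u}X_{a',u'}\ge\mathbb EY_{a,u}Y_{a',u'}$, with equality when $a=a'$. Then, for continuous $\psi$,
$$\mathbb P\{\min_a\max_u(X_{a,u}+\psi_a)\ge0\}\ge\mathbb P\{\min_a\max_u(Y_{a,u}+\psi_a)\ge0\}.$$

**(G2)** Let $U,V$ be closed sets of unit vectors and let $G$ be a standard Gaussian matrix. With probability at least $1-e^{-\tau^2/2}$,
$$\min_{u\in U}\max_{v\in V}\langle u,Gv\rangle\ge\mathsf w(V)-\mathsf w(U)-\tau.$$

## III. Main Results

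For $\nu\ge0$, define $d_i(\nu)$ by
$$\ell_i-d_i(\nu)=\min_{\omega\ge0}\big\{s_i(\omega^2+2\nu\omega)+\ell_i\,\mathbb E(|g|-\omega)_+^2\big\}, \tag{3}$$
and let $\omega_i(\nu)$ be the minimizer. It is zero if $\alpha_i\nu\ge(1-\alpha_i)\bar\nu$. Otherwise it solves
$$\alpha_i(\omega+\nu)=(1-\alpha_i)\,\mathbb E(|g|-\omega)_+. \tag{4}$$
At $\nu=0$ this is the weight equation of [1], [2], and $d_i(0)=\ell_i\,\mathbb P\{|g|\le\omega_i(0)\}$.

We will see that block $i$ is worth $d_i(0)$ exact linear equations. The combined rank of these equations is measured by
$$R(d)=\min_{I\subseteq\{1,\dots,L\}}\Big\{\operatorname{rank}\sum_{i\in I}\Sigma_i+\sum_{i\notin I}d_i\Big\}.$$
Put $m(\nu)=n-R(d(\nu))$ and $m^*=m(0)$.

If the rows in $\Lambda$ are almost surely independent, then $\operatorname{rank}\sum_{I}\Sigma_i\ge\sum_I\ell_i$ for every $I$, so the minimum is attained at $I=\emptyset$. In that case
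$$m^*=k+\sum_i\ell_i\,\mathbb P\{|g|>\omega_i(0)\}=\delta_0-(p-n), \tag{5}$$
where $\delta_0=\sum_i(p_i-d_i(0))$ is the optimal value of the weight program (12) in [1].

The operator enters the weights through the following scaling.

**Proposition 1.** *For every $d\in\mathbb R_+^L$ there is $\gamma\in\mathbb R_+^L$ such that $H=I+\sum_i\gamma_i\Sigma_i$ satisfies*
$$t_i:=\gamma_i\operatorname{tr}(H^{-1}\Sigma_i)\le d_i,\qquad t_0:=\operatorname{tr}H^{-1}\le n-R(d)+\tfrac12.$$
*One can take $\gamma_i=0$ if $d_i=0$. The other entries are $\gamma_i=e^{u_i}$, where $u$ maximizes the concave function $\sum_id_iu_i-\log\det H$ subject to $u_i\le U$, for a suitably large $U$.*

Proof. See Appendix B.

Fix $\zeta\in(0,\frac12]$ and set
$$\tau^2=2\log\frac{3(L+1)}\zeta,\qquad \Delta=C\big(\tau\sqrt{Ln}+\tau^2L\big).$$
Apply Proposition 1 to $\underline d_i=(\sqrt{d_i(\nu)}-3\tau-5)_+^2$ and define
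$$w_i(\nu)=\omega_i(\nu)\sqrt{\gamma_i/d_i(\nu)}, \tag{6}$$
with $w_i(\nu)=0$ if $\gamma_i=0$. When $t_i\approx d_i$, this reads
$$w_i\approx\frac{\omega_i}{\sqrt{\operatorname{tr}(H^{-1}\Sigma_i)}}.$$
The denominator is the root mean square length of a row of block $i$ in the metric $H^{-1}$. These weights use only the covariances, the block sizes and the accuracies.

**Theorem 1.** *Fix a sign pattern $\sigma$ with support $\mathcal S$. Each of the following holds with probability at least $1-\zeta$, simultaneously for all $x$ with $\operatorname{sign}(\Omega x)=\sigma$.*

*(a) If $m>m^*+\Delta$ and $w=w(0)$, then every solution $\hat x$ of $\mathsf P_\eta^w$ satisfies*
$$\|\hat x-x\|\le\frac{2\eta}{\sqrt m-\sqrt{m^*+\Delta}}. \tag{7}$$

*(b) If $m\le m^*-\Delta$, then no $w\in\mathbb R_+^L$ recovers $x$, even if $w$ is chosen with knowledge of $\Omega$, $A$ and $x$. This also holds for any fixed $m\times n$ matrix $A$.*

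Proof. See Appendices C and D.

No condition number appears in $m^*$, in $\Delta$ or in (7). If all blocks share one invertible covariance, the denominators above agree. The weights of [1] are then the leading-order form of the optimal weights.

**Corollary 1.** *Let $\Omega$ be a local mixing of an arbitrary invertible $M\in\mathbb R^{n\times n}$ in groups of size $b$, where $b/\log n\to\infty$. For $x=\Omega^{-1}z$, with $z$ fixed and supported on $\mathcal S$, the optimal number of measurements is $\delta_0+o(n)$, as for $\Omega=I$. The same is true for any fixed $A$ such that every $m$ columns of $AM^{-1}$ are independent, with weights that then depend on $A$.*

Proof. See Appendix C.

When all accuracies are equal, $\delta_0/n$ is the Donoho–Tanner threshold [16].

For a redundant operator, a prescribed sign pattern need not occur. If all $\Sigma_i\succ0$, Cover's formula [18] shows that it occurs with probability tending to one when $p-n\le(\frac12-\varepsilon)s$ and $s\to\infty$. At higher redundancy the signs of a signal are correlated with the operator. The next two theorems cover that case.

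**Theorem 2.** *Let the redundancy be arbitrary.*

*(a) If $m>m(\bar\nu)+\Delta$ and $w=w(\bar\nu)$, then with probability at least $1-\zeta$, (7) holds with $m(\bar\nu)$ in place of $m^*$ for all $x$ with $\operatorname{supp}(\Omega x)\subseteq\mathcal S$.*

*(b) Let $x\in\ker\Omega_\Lambda$ and $w$ be chosen independently of the rows in $\mathcal S$, with $\Sigma_ix\ne0$ for all $i$. If*
$$m\le m^*-C\big(L\sqrt{n\log(p/\zeta)}+L^2\log(p/\zeta)\big),$$
*then $x$ is recovered with probability at most $\zeta$.*

*(c) If the rows in $\Lambda$ are almost surely independent, then $m(\bar\nu)\le(1+4/\pi)\,m^*$.*

Proof. See Appendices C and E.

We do not know the exact constant at high redundancy when the covariances differ. When they agree, we can compute it. For $w\ne0$, let $m_w$ be the unique solution of $m=k+\Psi(w,m)$, where
$$\Psi(w,m)=\min_{t\ge0}\Big\{t^2\Big(\sum_is_iw_i^2+\frac{2}{\pi m}\Big(\sum_is_iw_i\Big)^2\Big)+\sum_i\ell_i\,\mathbb E(|g|-tw_i)_+^2\Big\}. \tag{8}$$

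**Theorem 3.** *Let $\Sigma_i=\Sigma\succ0$ for all $i$, and let $A$ be any fixed matrix of rank $m$. Let $x\in\ker\Omega_\Lambda$ be such that $\Sigma^{1/2}x$ is uniform among the admissible unit vectors. Suppose $L$ is fixed, $n\to\infty$, every $s_i\to\infty$, and $k/n$ is bounded away from zero.*

*For each $\varepsilon>0$, the probability of recovery tends to one if $m\ge m_w+\varepsilon n$, and to zero if $m\le m_w-\varepsilon n$. Up to scaling, the unique minimizer of $m_w$ is $w_i=\omega_i(\nu)$, where $\nu$ and the minimum value $m^\sharp$ satisfy*
$$m^\sharp=k+\sum_i\ell_i\,\mathbb P\{|g|>\omega_i(\nu)\},\qquad \nu=\frac{2}{\pi m^\sharp}\sum_is_i\,\omega_i(\nu). \tag{9}$$

Proof. See Appendix F.

This threshold depends on neither $\Sigma$ nor $A$. Since $\nu>0$, every block with $\alpha_i\ge\bar\nu/(\nu+\bar\nu)$ receives weight zero. The weights of [1] are always positive, so they are strictly suboptimal whenever such a block is present.

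## IV. Examples

We report no simulations. The following examples evaluate the formulas and test the hypotheses.

The second experiment of [1] has $p=60$, $n=55$, $s=10$ and accuracies $7/10$ and $3/50$. Equation (4) gives $\omega(0)\approx(0.25,1.33)$ and $\delta_0\approx21$. The quantity $\kappa^2\delta_0$ is about $25$ for $\kappa=1.1$, and about $10^6$ for $\kappa=230$. Formula (5) gives about $16$ in both cases, although the error term is not negligible at this size.

The factor $\sqrt{\gamma_i}$ in (6) cannot be dropped. Take $\Omega=\operatorname{diag}(G_1,\varepsilon G_2)$ with two equal square blocks of equal accuracy, so that [1] assigns equal weights. If $m\le n/2$, one can remove the first half of $x$ and restore the measurements using the second half, at a cost $O(\varepsilon)$. Recovery therefore fails as $\varepsilon\to0$, while $m^*/n$ is arbitrarily small for small accuracies.

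Finally, let each row belong to $\mathcal S$ independently with a fixed probability $\alpha$. If $b/\log n\to\infty$, then with high probability each group contains at most $(\alpha+o(1))b$ elements of $\mathcal S$. Theorem 2, applied to a superset of $\mathcal S$, shows that for every invertible $M$ a fraction of $n$ measurements suffices that tends to zero with $\alpha$. Much shorter groups do not suffice. The construction uses nearly parallel atoms, as does the lower bound in [10].

**Proposition 2.** *Let $b\le\log n/(6\log(1/\alpha))$ and $2b\mid n$. There is an invertible $M$ with the following property. For some $m=(\frac12-o(1))n$ and any row weights chosen independently of $\mathcal S$, with probability tending to one some $x$ with $\operatorname{supp}(\Omega x)\subseteq\mathcal S$ is not recovered.*

Proof. See Appendix G.

## Appendix

We write $\Omega_i=G_iB_i$, where $G_i$ is standard Gaussian and $B_i^TB_i=\Sigma_i$.

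### A. Scalar identities and proof of Lemma 1

For $\omega\ge0$, let $X=(|g|-\omega)_+$ and $Y=\min(|g|,\omega)$. Then
$$1=\mathbb EY^2+2\omega\mathbb EX+\mathbb EX^2,\qquad \mathbb E|g|Y=\mathbb EY^2+\omega\mathbb EX,\qquad \mathbb E|g|X=\mathbb P\{|g|>\omega\}, \tag{10}$$
$$\mathbb EX\le\bar\nu\,\mathbb P\{|g|>\omega\},\qquad \omega\mathbb EX^2\le2\mathbb EX,\qquad (\mathbb EY^4)^{1/2}\le4\mathbb EY^2. \tag{11}$$

The first two identities follow from $|g|=X+Y$ and $XY=\omega X$. The third is Gaussian integration by parts, which also gives $\mathbb E|g|X^2=2\mathbb EX$ and hence the second inequality.

Given $X>0$, the density of $X$ is proportional to $e^{-\omega t-t^2/2}$. It is therefore stochastically smaller than $|g|$, which gives the first inequality.

For the last inequality, use $Y\le\omega$ and $\mathbb EY^2\ge0.3\,\omega^2$ when $\omega\le1$. When $\omega\ge1$, use $\mathbb EY^4\le3$ and $\mathbb EY^2\ge0.5$.

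By (3), (4) and (10), with $Y$ taken at $\omega_i=\omega_i(\nu)$,
$$d_i(\nu)=s_i\omega_i^2+q_i,\qquad q_i:=\ell_i\mathbb EY^2,\qquad \ell_i\,\mathbb E|g|Y=d_i(\nu)+s_i\omega_i\nu. \tag{12}$$

We now prove Lemma 1. The case $c=0$ is immediate. Otherwise the minimizer $t$ is positive and satisfies $tW^2=\sum_jc_j\mathbb EX_j$, where $X_j,Y_j$ are formed from $g_j$ with $\omega=tc_j$.

The lower bound follows from
$$\delta(\operatorname{cone}K)\ge\ell+1-\mathbb E\operatorname{dist}^2(g,tK)=\ell-\Psi.$$
For the upper bound, the vector $\big(-\sum_jc_jX_j/W,\ (\operatorname{sign}(g_j)X_j)_j\big)$ lies in the polar cone. Its mean squared distance from $g$ is at most
$$1+t^2W^2+W^{-2}\sum_jc_j^2\,\mathbb EX_j^2+\sum_j\mathbb EY_j^2.$$
By (11), the third term is at most $2$. By (10), the second and fourth terms sum to $\ell-\Psi$. ∎

Taking $W=\sqrt{s_i}$ and $c_j=1$ gives
$$\delta(\operatorname{cone}K_i(\sigma))\le d_i(0)+3. \tag{13}$$

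### B. Proof of Proposition 1

By the Cauchy–Binet formula, $\log\det H$ is the logarithm of a sum of exponentials of affine functions of $u$. It is therefore convex. It is also nonnegative, so the constrained maximum is attained. The partial derivatives of the objective are $d_i-t_i$. Hence $t_i\le d_i$, with equality unless $u_i=U$.

Let $U\to\infty$ along a sequence on which each $\gamma_i$ either stays bounded or tends to infinity. Let $I$ be the set of indices of the second kind. Eventually $t_i=d_i$ for $i\notin I$.

The nonzero eigenvalues of $H_I=\sum_{i\in I}\gamma_i\Sigma_i$ tend to infinity, while $H-H_I\succeq I$ stays bounded. Therefore
$$\sum_{i\in I}t_i=\operatorname{tr}(H^{-1}H_I)\to\operatorname{rank}\sum_{i\in I}\Sigma_i.$$
The limit of $\sum_{i\ge1}t_i$ is thus at least $R(d)$. Since $t_0=n-\sum_{i\ge1}t_i$, the claim follows. ∎

### C. Proofs of Theorem 1(a), Theorem 2(a) and Corollary 1

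Either let $\nu=0$ and $\mathcal T=\{\sigma\}$, or let $\nu=\bar\nu$ and let $\mathcal T$ contain all sign patterns on $\mathcal S$. Write $d_i=d_i(\nu)$, $\omega_i=\omega_i(\nu)$, $B_0=I$ and $G_0=A$.

**Lemma 2.** *Let $\gamma_0\in\{0,1\}$, and let $\gamma_i\ge0$ vanish whenever $d_i=0$. Suppose $H=\sum_{i=0}^L\gamma_iB_i^TB_i\succ0$. Put $t_i=\gamma_i\operatorname{tr}(H^{-1}B_i^TB_i)$, define $w$ by (6), and set*
$$e_0=\sqrt{m-1}-\sqrt{t_0}-3\tau,\qquad e_i=\sqrt{d_i}-4-\sqrt{t_i}-3\tau\quad(i\ge1).$$
*With probability at least $1-\zeta$, for all $v$ and all $\sigma\in\mathcal T$,*
$$\gamma_0\|Av\|+\sum_{i\ge1}w_i\varphi_i^\sigma(\Omega_iv)\ge\sum_{i\ge0}e_i\sqrt{\gamma_i}\,\|B_iv\|. \tag{14}$$

*Proof.* Discard the indices with $\gamma_i=0$. Let $U_0$ be the unit ball of $\mathbb R^m$. For $i\ge1$, let $U_i(\sigma)$ be the intersection of $(\omega_i/\sqrt{d_i})K_i(\sigma)$ with the unit ball. By (12), its elements are the vectors $(\omega_i\sigma,c)/\sqrt{d_i}$ with $\|c\|_\infty\le\omega_i$ and $\|c\|^2\le q_i$. The constraints on $c$ do not involve $\sigma$.

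*Step 1: a single block.* The function
$$Z_i(g)=\min_{\sigma\in\mathcal T}\max_{u\in U_i(\sigma)}\langle u,g\rangle$$
is 1-Lipschitz, and $\mathbb EZ_0\ge\sqrt{m-1}$. We claim that $\mathbb EZ_i\ge\sqrt{d_i}-4$ for $i\ge1$.

Let $\chi$ be $g_\Lambda$ with its entries clipped to $[-\omega_i,\omega_i]$, and take $c=\min(1,\sqrt{q_i}/\|\chi\|)\chi$. Then
$$\langle c,g_\Lambda\rangle\ge\langle\chi,g_\Lambda\rangle-\frac{\big|\|\chi\|^2-q_i\big|}{\sqrt{q_i}}\,\|g_\Lambda\|.$$
By Cauchy–Schwarz and (11), the subtracted term has mean at most $\ell_i(\mathbb EY^4)^{1/2}/\sqrt{q_i}\le4\sqrt{d_i}$. By (12), the first term has mean $d_i+s_i\omega_i\nu$. The support coordinates contribute $\omega_i\mathbb E\min_\sigma\langle\sigma,g_{\mathcal S}\rangle=-s_i\omega_i\nu$. Adding these and dividing by $\sqrt{d_i}$ proves the claim.

*Step 2: comparison.* For unit $v$, $\sigma\in\mathcal T$ and $u_i\in\sqrt{\gamma_i}\,U_i(\sigma)$, define
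$$X=\sum_i\big(\langle u_i,G_iB_iv\rangle+\|u_i\|\|B_iv\|\,g_i'\big),$$
$$Y=\sum_i\big(\|B_iv\|\langle g_i,u_i\rangle+\|u_i\|\langle h_i,B_iv\rangle\big),$$
where $g_i',g_i,h_i$ are independent standard Gaussians. The outer index is $(v,\sigma)$. The inner index consists of $u_0$ and the vectors $c$.

The covariance of $X$ minus that of $Y$ is
$$\sum_i\big(\|u_i\|\|\tilde u_i\|-\langle u_i,\tilde u_i\rangle\big)\big(\|B_iv\|\|B_i\tilde v\|-\langle B_iv,B_i\tilde v\rangle\big).$$
This is nonnegative and vanishes when $v=\tilde v$. So (G1) applies, and we use it with $\psi=-\sum_i(e_i+\tau)\sqrt{\gamma_i}\|B_iv\|$.

*Step 3: the comparison process.* Choose each $u_i$ to maximize $\langle g_i,u_i\rangle$. Its norm depends only on $g_i$ and is at most $\sqrt{\gamma_i}$. Given the $g_i$, the vector $\xi=\sum_i\|u_i\|B_i^Th_i$ is thus centered Gaussian with covariance at most $H$.

Put $\beta_i=\sqrt{\gamma_i}B_iH^{-1}\xi$. Then
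$$\langle\xi,v\rangle=\langle H^{-1}\xi,Hv\rangle=\sum_i\sqrt{\gamma_i}\langle\beta_i,B_iv\rangle.$$
Consequently, for all $(v,\sigma)$,
$$\max_uY\ge\sum_i\big(Z_i(g_i)-\|\beta_i\|\big)\sqrt{\gamma_i}\|B_iv\|.$$

The covariance of $\beta_i$ is at most $\gamma_iB_iH^{-1}B_i^T$, which has trace $t_i$ and operator norm at most one. This is where the conditioning drops out. By Gaussian concentration, except with probability $2(L+1)e^{-\tau^2/2}$, we have $\|\beta_i\|\le\sqrt{t_i}+\tau$ and $Z_i\ge\mathbb EZ_i-\tau$ for all $i$. On that event, $\min\max(Y+\psi)\ge0$.

By (G1), $\min\max(X+\psi)\ge0$ with at least the same probability. Intersect this with the event that all $g_i'\le\tau$. The total failure probability is at most $\zeta$. Since $\sqrt{\gamma_i}\,U_i(\sigma)\subseteq w_iK_i(\sigma)$, we obtain (14). ∎

**Theorems 1(a) and 2(a).** Choose $I$ attaining $R(\underline d)$, so that $\sum_{i\notin I}\underline d_i\le n$. Since $d_i\le(\sqrt{\underline d_i}+3\tau+5)^2$, Cauchy–Schwarz gives
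$$R(d)\le R(\underline d)+C(\tau\sqrt{Ln}+\tau^2L). \tag{15}$$

Apply Lemma 2 with $\gamma_0=1$ and the vector $\gamma$ used in (6). Then $e_i\ge1$ whenever $\gamma_i>0$. By Proposition 1 and (15), after enlarging the constant in $\Delta$,
$$e_0\ge\sqrt m-\sqrt{m(\nu)+\Delta}.$$

Let $v=\hat x-x$, and let $\sigma\in\mathcal T$ extend the sign of $\Omega x$. Optimality and convexity give $\sum_iw_i\varphi_i^\sigma(\Omega_iv)\le0$. Feasibility gives $\|Av\|\le2\eta$. Now (14) yields $e_0\|v\|\le2\eta$. ∎

**Corollary 1.** Take $L=n/b$ and $\zeta=1/n$, so that $\Delta=o(n)$. Theorem 1 and (5) give the Gaussian case, and also the converse for fixed $A$.

For achievability with fixed $A$, work in the space $\ker A$. By the independence assumption, $\sum_I\Sigma_i$ has rank $\min(n-m,\sum_Ip_i)$ as a form on this space. If $m\ge\delta_0+\Delta$, it follows that $R(\underline d)=n-m$ there. Proposition 1 then gives $t_0\le\frac12$, and so $H'=H-I\succ0$.

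Replacing $H$ by $H'$ increases each $t_i$, and the increases sum to $t_0\le\frac12$. Lemma 2 with $\gamma_0=0$ therefore has $e_i\ge1-2^{-1/2}>0$ whenever $\gamma_i>0$. This proves (2). ∎

### D. Proof of Theorem 1(b)

Fix $A$ and write $d_i=d_i(0)$. We show that, with probability at least $1-\zeta$, there is a vector $v$ with
$$v\in\ker A\setminus\{0\},\qquad \varphi_i^\sigma(\Omega_iv)\le0\ \text{ for every }i. \tag{16}$$
Such a vector violates (2) for all weights at once.

Choose $I$ attaining $R(d)$, and put
$$V=\ker A\cap\bigcap_{i\in I}\ker B_i,\qquad r_i=\big\lceil(\sqrt{d_i+3}+2\tau+2)^2\big\rceil.$$
As in (15), the assumption on $m$ implies $\dim V>\sum_{i\notin I}r_i$. Let $G_i'$ be independent standard Gaussian matrices with $r_i$ rows. By dimension counting, the system
$$v\in V,\qquad G_i'B_iv=0\quad(i\notin I)$$
has a nonzero solution.

We replace its constraints, one block at a time, by $\varphi_i^\sigma(G_iB_iv)\le0$. We claim that each replacement lowers the probability of a nonzero solution by at most $e^{-\tau^2/2}$.

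Condition on the other constraints, which define a polyhedral cone $\mathcal C$. The claim is trivial if $\mathcal C=\{0\}$ or if $\mathcal C\cap\ker B_i\ne\{0\}$. Otherwise, let $\theta$ be the width of the set of unit vectors in $B_i\mathcal C$.

If $\theta<\sqrt{r_i-1}-\tau$, then (G2) shows that $G_i'$ annihilates one of these vectors with probability at most $e^{-\tau^2/2}$. The claim follows.

In the remaining case, $\theta>\sqrt{d_i+3}+\tau$. By (13) and (G2), with probability at least $1-e^{-\tau^2/2}$,
$$\min_{u\in K_i(\sigma)}\ \max_{\xi\in B_i\mathcal C,\ \|\xi\|\le1}\langle u,-G_i\xi\rangle>0.$$
Here we used $0\notin K_i(\sigma)$. Both sets are compact and convex, so the minimax theorem gives $\xi\in B_i\mathcal C$ with $\varphi_i^\sigma(G_i\xi)<0$. The claim again follows.

There are at most $L$ replacements, and $Le^{-\tau^2/2}\le\zeta$. For $i\in I$ we have $\Omega_iv=0$. This proves (16). ∎

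### E. Proof of Theorem 2(b) and (c)

Condition on the rows in $\Lambda$ and on $A$, $x$ and $w$. Let $\mathcal K$ be the set of $(h_1,\dots,h_L)$ such that
$$\sum_iw_i\big(\sqrt{s_i}\langle h_i,B_iv\rangle+\|(\Omega_iv)_\Lambda\|_1\big)>0\quad\text{for all }v\in\ker A\setminus\{0\}.$$
This set is convex and symmetric. By (2), recovery means that $h\in\mathcal K$, where $\sqrt{s_i}\,h_i$ is the sum of the support rows of $G_i$ multiplied by their signs.

For a fixed sign pattern, the $h_i$ are standard Gaussian. For the signs of $\Omega x$, only the component of $h_i$ along $B_ix$ has a different law. It becomes $a_i=\|g^{(i)}\|_1/\sqrt{s_i}$, with independent standard Gaussian vectors $g^{(i)}\in\mathbb R^{s_i}$.

Let $F(a)$ be the probability of $\mathcal K$ given these $L$ components. It is even, and it is log-concave by Prékopa's theorem [19]. Hence $F(a)\le F(a')$ for $a'=a/(\sqrt p+\tau)$.

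Each $a_i'$ has density at most $\sqrt p(\sqrt p+\tau)$, and it lies in $[0,1]$ except with probability $e^{-\tau^2/2}$. The standard normal density exceeds $1/5$ on $[0,1]$. Therefore
$$\mathbb EF(a)\le\zeta/3+D\,\mathbb EF(g),\qquad D=\big(5\sqrt p(\sqrt p+\tau)\big)^L.$$

Now average over the conditioning. Since $\log(2D/\zeta)\le CL\log(p/\zeta)$, the assumption on $m$ lets us apply (16) with $\zeta/(2D)$ in place of $\zeta$. Thus $\mathbb EF(g)\le\zeta/(2D)$, which proves (b).

For (c), insert $\omega_i(0)$ into (3) with $\nu=\bar\nu$. By (4) and (11), the additional term is
$$2\bar\nu s_i\omega_i(0)=2\bar\nu\ell_i\,\mathbb E(|g|-\omega_i(0))_+\le\frac4\pi\big(\ell_i-d_i(0)\big).$$
Sum over $i$ and use $m(\nu)=k+\sum_i(\ell_i-d_i(\nu))$ with $k\ge0$. ∎

### F. Proof of Theorem 3

A change of variables reduces the problem to $\Sigma=I$. The law of $(\Omega,x)$ is then rotation invariant, so we may take $A$ to be Gaussian. Recovery fails if $m<k$, so assume $m\ge k$. Condition on $x$ and rotate it to the first coordinate vector.

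*Step 1: removing the dependence on $x$.* We have $\Omega_\Lambda=[0,G]$, where $G$ is right-rotation invariant and $GG^T$ is Wishart with $n$ degrees of freedom. Relative to a standard Gaussian $\ell\times(n-1)$ matrix, $G$ therefore has density proportional to $\det(GG^T)^{1/2}$.

Under the Gaussian law, this square root is a product of independent variables $\chi_k,\dots,\chi_{n-1}$. Since $\mathbb E\chi_j\ge j/\sqrt{j+1}$, the density has second moment at most $n/k=O(1)$. Events of vanishing probability under the Gaussian law thus have vanishing probability under the true law, and we may take $G$ to be standard Gaussian.

Now $\Omega=[z,G']$, where $G'$ and $z_{\mathcal S}$ are independent and standard Gaussian, and $z_\Lambda=0$.

*Step 2: reduction to a random subspace.* Let $a$ be the first column of $A$. After rotating the rows of $A$, the equation $A(v_1,v')=0$ becomes
$$\|a\|v_1+\langle a',v'\rangle=0,\qquad A''v'=0,$$
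where $a'$ and $A''$ are independent and standard Gaussian, and $\dim\ker A''=n-m$. The left side of (2) equals
$$\sum_iw_i\varphi_i^\sigma(G_i'v')-\frac{\sum_iw_i\|z_{\mathcal P_i}\|_1}{\|a\|}\langle a',v'\rangle.$$
Its linear terms combine into $W\langle h,v'\rangle$, where $h$ is standard Gaussian and
$$W^2=\sum_is_iw_i^2+\frac{(\sum_iw_i\|z_{\mathcal P_i}\|_1)^2}{\|a\|^2}.$$
By the law of large numbers, $W^2$ equals the coefficient of $t^2$ in (8) up to a factor $1+o(1)$ in probability.

Let $K$ be the set in Lemma 1, with this $W$ and with $c_j$ equal to the weight of cosupport row $j$. Recovery holds exactly when a uniformly random $(n-m)$-dimensional subspace of $\mathbb R^{1+\ell}$ meets $(\operatorname{cone}K)^\circ$ only at zero. By Lemma 1, this cone has statistical dimension $\Psi(w,m)+o(n)$.

We use the approximate kinematic formula [16, Theorem I]. A random subspace meets a cone in $\mathbb R^N$ trivially, with probability at least $1-\rho$, if their statistical dimensions sum to at most $N-\sqrt{8N\log(4/\rho)}$. It meets the cone nontrivially, with the same probability, if the sum is at least $N+\sqrt{8N\log(4/\rho)}$.

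The transition is therefore at $m-k-\Psi(w,m)=o(n)$. Since $\Psi$ is nonincreasing in $m$, the first assertion follows.

*Step 3: optimization.* Put $\omega=tw$ in (8). The objective is strictly convex and coercive in $\omega\in\mathbb R_+^L$, and its minimizer is nonzero. Its minimum $\Psi^*(m)$ is continuous and nonincreasing in $m$. So $m=k+\Psi^*(m)$ has a unique solution $m^\sharp$. Moreover $m_w\ge m^\sharp$, with equality exactly when $w$ is proportional to the minimizer at $m^\sharp$.

The optimality conditions are $\omega_i=\omega_i(\nu)$, with $\nu$ as in (9). By (4) and (10), the minimum is
$$\sum_i\big(s_i\omega_i(\omega_i+\nu)+\ell_i\,\mathbb E(|g|-\omega_i)_+^2\big)=\sum_i\ell_i\,\mathbb P\{|g|>\omega_i\}.$$
This proves (9). ∎

### G. Proof of Proposition 2

Let $N=n/(2b)$, and let $\{e_{c,l},f_{c,l}:c\le N,\ l\le b\}$ be an orthonormal basis. For each cluster $c$, let $M^{-1}$ have one group of columns $e_{c,l}$ and one group of columns $e_{c,l}+\varepsilon f_{c,l}$.

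The columns of $\Omega^{-1}$, which we call atoms, have the form $a_j+\varepsilon a_j'$. Almost surely, any $b$ of the $2b$ vectors $a_j$ in cluster $c$ form a basis of $\operatorname{span}\{e_{c,l}\}_l$.

Let $\mu_c$ be the $b$-th smallest weight in cluster $c$. Call the $N_0=\lceil\sqrt N\rceil$ clusters with the largest $\mu_c$ heavy, and put $m=(N-N_0)b-1$. A given cluster lies entirely in $\mathcal S$ with probability $\alpha^{2b}\ge n^{-1/3}$. With probability tending to one, some heavy cluster $c$ does.

Choose $z$ supported on the $b+1$ heaviest atoms of that cluster, with $\sum_jz_ja_j=0$ and $\|z\|_1=1$. The signal $x=\Omega^{-1}z$ has norm $O(\varepsilon)$ and weighted cost at least $\mu_c$.

Now take the $b$ lightest atoms from every cluster that is not heavy. These $m+1$ atoms have weights at most $\mu_c$. At $\varepsilon=0$, their images under $A$ almost surely span $\mathbb R^m$. They therefore reproduce $Ax$ at cost $O(\varepsilon\mu_c)$.

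There are finitely many possible choices of atoms, so the implied constants are almost surely finite and do not depend on $w$. Fix $\varepsilon$ so small that, with probability at least $1-1/n$, this cost is at most $\mu_c/2$ for every choice. If $\mu_c>0$, then $x$ is not a minimizer. If $\mu_c=0$, the $m+1$ atoms give a nonzero vector of $\ker A$ with zero cost, so the minimizer is not unique. ∎
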